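# Hidden Convexity in the Minimum-Power Control and Synchronization of Theta Neuron Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steering many neurons with a single stimulus is a nonlinear optimal control problem that is usually solved only locally. This article considers uncoupled Theta neurons that differ in their baseline currents, start from a common spike, and receive one input with no amplitude bound. We prove that the input energy is strictly convex in global coordinates on the space of inputs in which the spiking constraints are linear. Consequently, for any number of neurons, any horizon, and any feasible spike counts, the problem of spiking the neurons simultaneously with minimum power has exactly one Pontryagin extremal, and this extremal is globally optimal. We obtain it, together with its cost, from an explicit and uniquely solvable system of hyperelliptic integral conditions. We also characterize the unique minimum-power input that gives bands of a continuum ensemble prescribed spike counts and synchronizes their terminal voltages to prescribed tolerances. In spectral terms, the potential of least $L^2$ norm with finitely many prescribed Dirichlet eigenvalues is always unique.

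## I. Introduction

An electrode delivers the same current to many neurons, and no two of them have the same dynamics. Applications such as deep brain stimulation therefore call for a single waveform that organizes the firing of a heterogeneous population while using little energy. Phase models give this design problem a precise form. Among them, the Theta model is the normal form for Type I neurons [2].

Minimum-power stimuli for one neuron have been derived analytically [3], [4], [5], and optimal entraining waveforms for heterogeneous oscillators are known in the limit of weak forcing [6], [7]. Li, Dasanayake, and Ruths [1] formulated the problem of making $n$ neurons spike together at a given time, each after a given number of cycles. They solved the minimum-power problem for one neuron, analyzed the minimum-time problem for two, and treated larger ensembles by a pseudospectral method. They also proposed controlling a band of neurons through its two extreme members, as an approximation. Descent methods for Theta populations have since been developed [8]. The dynamics are nonlinear, so these computations do not certify that a waveform is globally optimal.

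The same difficulty arises in spectral theory, because the spiking problem amounts to finding the Schrödinger potential of least $L^2$ norm with $n$ prescribed Dirichlet eigenvalues. Ilyasov and Valeev [9] proved existence and derived the necessary conditions, with the distance measured from an arbitrary reference potential. He, Xia, and Zhang [10] obtained uniqueness for one eigenvalue and a constant reference. Valeev [11] proved uniqueness in a Baire-generic sense and gave examples of nonuniqueness in the presence of a high barrier. To our knowledge, uniqueness for the zero reference and arbitrary data was open already for $n=2$.

In this paper, we show that these problems are convex programs after an exact change of variables. In Section II, we prove that the energy is strictly convex in the spectral coordinates of Pöschel and Trubowitz [12]. In Section III, we use this fact to solve the spiking problem for every $n$ and a synchronization problem for a continuum. Throughout, the neurons are uncoupled, they start from a common spike, and the amplitude of the input is unconstrained.

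Several of the tools are classical. The coordinates, and the variation of the $L^2$ norm when the spectrum is held fixed, are from [12]. The contribution here is convexity when the spectrum itself moves. Interpolation of the Hill discriminant at the Dirichlet eigenvalues comes from [13], and our trace formula is modeled on the Toda Hamiltonian in separated variables [14]. Convexity of other kinds appears in half-line sum rules [15] and for the KdV Hamiltonian in action variables [16]. The extremal equations form a Garnier system, which we integrate by Dubrovin's method [17].

## II. Energy of Inputs to Neuron Ensembles

### A. Phase Model

A Theta neuron with baseline current $I\in\mathbb R$ and input $u\in L^2(0,T)$ obeys

$$\dot\theta=(1+\cos\theta)+(1-\cos\theta)\,(I+u(t)),\qquad \theta(0)=0. \tag{1}$$

The phase $\theta(t,I)$ is real-valued, and the $k$th spike occurs when $\theta=2\pi k$. Each such level is crossed at most once, since $\dot\theta=2$ there. The energy of the input is $E=\int_0^Tu^2\,dt$.

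For $I>0$, a change of phase variable that preserves spikes turns (1) into the SNIPER model with frequency $\omega=2\sqrt I$ and gain $2/\omega$ [1]. The spiking results below therefore apply to that model as well.

Let $\phi(t,\lambda)$ and $\chi(t,\lambda)$ solve

$$\ddot y+(\lambda+u)\,y=0, \tag{2}$$

with $\phi(0)=\dot\chi(0)=0$ and $\dot\phi(0)=\chi(0)=1$. The Prüfer substitution $(\phi,\dot\phi)=r\,(\sin\frac\theta2,\cos\frac\theta2)$ at $\lambda=I$ gives exactly (1). For currents $I_1,\dots,I_n$ we write $\theta_i$, $\phi_i$, and $r_i$. Gradients are taken in $L^2$. The following fact is standard (see, e.g., [11]).

**Lemma 1.** *For distinct currents and any input, the gradients*

$$\nabla\theta_i(T)=2\phi_i^2/r_i(T)^2,\qquad i=1,\dots,n,$$

*are linearly independent.*

*Proof.* For a variation $v$ of the input, (2) gives $\frac{d}{dt}(\dot\phi\,\delta\phi-\phi\,\delta\dot\phi)=v\phi^2$, which yields the gradient formula. Put $S_j=\sum_ic_iI_i^j\phi_i^2$. By (2),

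$$\tfrac{d}{dt}(\ddot S_j+2uS_j)+2u\dot S_j=-4\dot S_{j+1}.$$

Since $S_j(0)=0$, the identity $S_0\equiv0$ implies $S_j\equiv0$ for all $j$. The Vandermonde determinant then gives $c_i=0$ for all $i$. □

### B. Spike Coordinates

Let $s(\lambda)=\phi(T,\lambda)$. Its zeros $\mu_1<\mu_2<\cdots$ are the Dirichlet eigenvalues of $-d^2/dt^2-u$. By Sturm's theory, $\theta(T,I)$ is positive and strictly increasing in $I$, and

$$\theta(T,I)=2\pi k\iff I=\mu_k. \tag{3}$$

Thus $\mu_k$ is the baseline current of the neuron whose $k$th spike falls at time $T$. Define also $\kappa_k=\log|\dot\phi(T,\mu_k)|$. An infinitesimal error in the initial phase of that neuron is multiplied by $e^{-2\kappa_k}$ over $[0,T]$.

Let $\bar u$ be the mean of $u$, and define $a_k$ by

$$\mu_k=(k\pi/T)^2-\bar u+a_k. \tag{4}$$

We call $x=(\bar u,a,\kappa)$ the *spike coordinates* of $u$. Let $\mathcal X$ be the set of triples with $\sum a_k^2<\infty$ and $\sum k^2\kappa_k^2<\infty$ for which the sequence (4) is strictly increasing. It is an open convex subset of a Hilbert space. The map $u\mapsto x$ is a real-analytic diffeomorphism of $L^2(0,T)$ onto $\mathcal X$. This is fact (F1) in Appendix A, where the spectral results that we cite are listed.

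### C. Convexity of the Energy

The substitution $(t,u,I)\mapsto(t/T,\,T^2u,\,T^2I)$ acts linearly on $x$ and multiplies $E$ by $T^3$. We may therefore take $T=1$ in the proofs of this subsection. Define

$$w_k^\pm=\frac{e^{\pm\kappa_k}}{|s'(\mu_k)|}.$$

**Lemma 2.** *The functions $\log w_k^\pm$ are convex on $\mathcal X$ and do not depend on $\bar u$.*

*Proof.* The product formula in (F2) gives

$$\log w_k^\pm=\pm\kappa_k+\log(k^2\pi^2)-\sum_{l\ne k}\log\frac{|\mu_l-\mu_k|}{l^2\pi^2}.$$

Each difference $\mu_l-\mu_k$ is an affine function of $a$ with constant sign on $\mathcal X$. Along a line with direction $(\delta\bar u,\delta a,\delta\kappa)$, the first two derivatives are

$$(\log w_k^\pm)'=\pm\delta\kappa_k-\sum_{l\ne k}\frac{\delta a_l-\delta a_k}{\mu_l-\mu_k},\qquad
(\log w_k^\pm)''=\sum_{l\ne k}\Big(\frac{\delta a_l-\delta a_k}{\mu_l-\mu_k}\Big)^2. \tag{5}$$

All terms in these series are $O(l^{-2})$, locally uniformly, so termwise differentiation is valid. □

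The next lemma expresses the energy through these convex functions, up to affine terms. Let $\mathcal X_N\subset\mathcal X$ be the convex subset on which $a_k=\kappa_k=0$ for all $k>N$.

**Lemma 3 (Trace formula).** *Let $T=1$, $x\in\mathcal X_N$, and $\bar u=0$. Then*

$$E=\lim_{K\to\infty}\Big[\,4\sum_{k=1}^K\big(w_k^++w_k^--4k^2\pi^2\big)-(16K+8)\sum_{k=1}^Na_k\Big]. \tag{6}$$

*Proof.* Put $D(\lambda)=\chi(1,\lambda)+\dot\phi(1,\lambda)$ and $D_0(\lambda)=2\cos\sqrt\lambda$. At $\lambda=\mu_k$ the Wronskian identity reads $\chi(1)\dot\phi(1)=1$, so $D(\mu_k)=2(-1)^k\cosh\kappa_k$. The sign of $s'(\mu_k)$ is $(-1)^k$. Hence the residue of $D/s$ at $\mu_k$ is $w_k^++w_k^-$.

For $k>N$ we have $\mu_k=k^2\pi^2$ and $D(\mu_k)=D_0(\mu_k)$. The function $h=(D-D_0)/s$ therefore has at most simple poles at $\mu_1,\dots,\mu_N$ and no others. By (F4), it is uniformly bounded on the circles $\Gamma_K=\{|\lambda|=(K+\frac12)^2\pi^2\}$ for large $K$. The maximum principle and Liouville's theorem show that $h$ is a constant plus the sum of its principal parts.

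Appendix B shows that

$$D(-y^2)-D_0(-y^2)=-\frac{e^y}{8y^3}\big(E+o(1)\big),\qquad y\to+\infty. \tag{7}$$

Since $s(-y^2)\sim e^y/(2y)$, we get $\lambda h(\lambda)\to E/4$ as $\lambda\to-\infty$. The constant is thus zero, and the residues of $h$ sum to $E/4$.

Let $S=\sum_{k\le N}a_k$. By the product formula,

$$\frac{D_0}{s}=2\sqrt\lambda\cot\sqrt\lambda\,\prod_{k=1}^N\frac{\lambda-k^2\pi^2}{\lambda-\mu_k}
=2\sqrt\lambda\cot\sqrt\lambda\,\Big(1+\frac S\lambda+O(\lambda^{-2})\Big).$$

The function $2\sqrt\lambda\cot\sqrt\lambda$ equals $2$ at the origin, has residue $4k^2\pi^2$ at $k^2\pi^2$, and is $O(K)$ on $\Gamma_K$. Integrating $D/s=h+D_0/s$ over $\Gamma_K$ gives

$$\sum_{k=1}^K(w_k^++w_k^-)=\frac E4+\sum_{k=1}^K4k^2\pi^2+(4K+2)S+O(K^{-1}),$$

which is (6). □

**Theorem 1.** *For every $T>0$, the energy $E$ is a strictly convex function of the spike coordinates $x\in\mathcal X$. Moreover, $d^2E(x)[\xi,\xi]>0$ for every $x\in\mathcal X$ and every direction $\xi\ne0$.*

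*Proof.* Fix $K_0\ge1$ and set

$$F=E-\bar u^2-4\sum_{k\le K_0}(w_k^++w_k^-).$$

Adding a constant to $u$ leaves $a$, $\kappa$, and $E-\bar u^2$ unchanged, so $F$ does not depend on $\bar u$. By Lemmas 2 and 3, its restriction to $\mathcal X_N$ is a pointwise limit of convex functions and is therefore convex.

For any $x\in\mathcal X$, the truncation of $x$ at index $N$ belongs to $\mathcal X_N$ for large $N$ and converges to $x$. Since $F$ is continuous, it is convex on all of $\mathcal X$. Consequently, for $\xi=(\delta\bar u,\delta a,\delta\kappa)$ and every $K_0$,

$$d^2E[\xi,\xi]\ \ge\ 2(\delta\bar u)^2+4\sum_{k\le K_0}\sum_\pm w_k^\pm\Big[\big((\log w_k^\pm)'\big)^2+(\log w_k^\pm)''\Big].$$

Suppose that the left side vanishes. Then $\delta\bar u=0$. The second formula in (5) shows that $\delta a$ is a constant sequence, which must be zero because it is square summable. The first formula in (5) then gives $\delta\kappa=0$. □

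## III. Globally Optimal Control of Neuron Ensembles

### A. Minimum-Power Spiking of Any Number of Neurons

Given $I_1<\dots<I_n$, positive integers $m_1,\dots,m_n$, and $T>0$, consider

$$\min_{u\in L^2(0,T)}\ \int_0^Tu^2\,dt\qquad\text{s.t.}\qquad\theta_i(T)=2\pi m_i,\quad i=1,\dots,n. \tag{8}$$

By (3), the constraints are $\mu_{m_i}=I_i$, which are affine in $x$. By (F1), they can be met if and only if $m_1<\dots<m_n$. In particular, the controllability result of [1] should be read modulo $2\pi$.

The Hamiltonian of the maximum principle is

$$H=p_0u^2+\sum_ip_i\big[(1+\cos\theta_i)+(1-\cos\theta_i)(I_i+u)\big].$$

The adjoint equations $\dot p_i=p_i(1-I_i-u)\sin\theta_i$ have the solutions $p_i=-\gamma_ir_i^2$ with constants $\gamma_i$. The condition $\partial H/\partial u=0$ becomes $p_0u=\sum_i\gamma_i\phi_i^2$, and Lemma 1 excludes $p_0=0$. The extremals are therefore generated by

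$$u=\sum_{i=1}^n\gamma_i\phi_i^2,\qquad\ddot\phi_i=-(I_i+u)\phi_i,\qquad\phi_i(0)=0,\quad\dot\phi_i(0)=1. \tag{9}$$

**Theorem 2.** *Let $T>0$, $I_1<\dots<I_n$, and $1\le m_1<\dots<m_n$.*

*a) There is exactly one $\gamma\in\mathbb R^n$ for which the solution of (9) exists on $[0,T]$ and meets the constraints of (8). Its control is the unique global minimizer of (8), and there is no other local minimizer.*

*b) At this $\gamma$, the shooting matrix $[\partial\theta_i(T)/\partial\gamma_j]$ is invertible.*

*c) On $\{I_1<\dots<I_n\}$, the vector $\gamma$ is a real-analytic function of the currents, and the minimum cost $J$ is a strictly convex function of them.*

*Proof.* a) The feasible set is nonempty and, by (F3), sequentially weakly closed, so a minimizer exists. By Lemma 1 and the Lagrange multiplier rule, every local minimizer has the form (9).

Conversely, let a feasible $u$ satisfy (9). Put $c_i=2\gamma_i\|\phi_i\|^2$ and $L=E+\sum_ic_i\mu_{m_i}$. By (F2),

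$$\nabla L(u)=2u-2\sum_i\gamma_i\phi_i^2=0.$$

In spike coordinates $L$ differs from $E$ by an affine function. By Theorem 1, its critical point $u$ is its unique global minimizer. Since $L-E$ is constant on the feasible set, $u$ is the unique solution of (8). Lemma 1 shows that $u$ determines $\gamma$.

b) Let $\delta\gamma$ lie in the kernel. Let $u_\epsilon$ be generated by $\gamma+\epsilon\,\delta\gamma$, and put $v=\partial_\epsilon u_\epsilon|_{\epsilon=0}$. By Lemma 1, $\langle\phi_i^2,v\rangle=0$, so $\mu_{m_i}(u_\epsilon)=I_i+O(\epsilon^2)$. With $c_i(\epsilon)$ defined as above, (9) gives

$$\nabla E(u_\epsilon)+\sum_ic_i(\epsilon)\nabla\mu_{m_i}(u_\epsilon)=O(\epsilon^2).$$

Differentiating and pairing with $v$ yields $d^2L(u)[v,v]=0$. The second derivative at a critical point does not depend on the coordinates, so Theorem 1 forces $v=0$. Then $\partial_\epsilon\phi_i=0$, and (9) gives $\sum_i\delta\gamma_i\,\phi_i^2=0$. Hence $\delta\gamma=0$.

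c) Analyticity follows from a), b), and the implicit function theorem. A convex combination of the optimal coordinates for two distinct vectors of currents is feasible for the same combination of the currents. Theorem 1 then gives strict convexity of $J$. □

*Remark 1.* For $I_i=(m_i\pi/T)^2$ the solution is $\gamma=0$. By Theorem 2, continuation of the shooting equations along a segment from this point reaches the global optimum for any ordered currents, and it meets no fold or bifurcation.

*Remark 2.* Charge balance, $\bar u=0$, and prescribed phase sensitivities $e^{-2\kappa_{m_i}}$ are also affine constraints on $x$ that are preserved under weak limits. They may be added to (8) without losing feasibility, uniqueness of the minimizer, or the absence of other local minimizers.

**Corollary 1.** *For $\rho>0$ and $m_1<\dots<m_n$, the set of vectors $(\mu_{m_1},\dots,\mu_{m_n})$ attained on the ball $\|u\|_{L^2}\le\rho$ is convex. Every nontrivial linear combination of these eigenvalues has exactly one maximizer on that ball.*

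*Proof.* By Theorem 1 the ball is convex in spike coordinates, and the eigenvalues are affine in them. A maximizer exists by (F3). If there were two, their midpoint in $\mathcal X$ would be a maximizer with $E<\rho^2$. A nonconstant affine function has no interior maximum. □

For a sum of the lowest eigenvalues, uniqueness can be obtained from concavity in the potential, as in [18] for $L^1$ balls. Corollary 1 allows arbitrary indices and signs.

### B. Analytical Synthesis

For $d\in\mathbb R^n$, put $e_j=I_j+d_j$ and $e_0=-\sum_jd_j$. Let $G_j$ be the closed interval with endpoints $I_j$ and $e_j$. Let $\mathcal D$ be the set of $d$ for which the $G_j$ are pairwise disjoint and lie strictly to the right of $e_0$. These conditions are strict linear inequalities, so $\mathcal D$ is open and convex. For $d\in\mathcal D$, define $\gamma(d)$ by partial fractions:

$$(\lambda-e_0)\prod_{j=1}^n\frac{\lambda-e_j}{\lambda-I_j}=\lambda-\frac12\sum_{j=1}^n\frac{\gamma_j}{\lambda-I_j}. \tag{10}$$

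Define also

$$\Lambda_j(\lambda)=(\lambda-e_0)\prod_{l\ne j}\frac{\lambda-e_l}{\lambda-I_l},\qquad\lambda_j(\beta)=I_j+d_j\sin^2\beta.$$

The function $\Lambda_j$ is positive on $G_j$, and $\gamma_j=2d_j\Lambda_j(I_j)$. Set

$$b_{kj}(\beta)=\frac{\lambda_j(\beta)-I_j}{\lambda_j(\beta)-I_k}\,\frac1{\sqrt{\Lambda_j(\lambda_j(\beta))}},\qquad A_{kj}(d)=\int_0^\pi b_{kj}(\beta)\,d\beta,$$

where the first quotient is $1$ when $k=j$. Finally, define the control

$$u_d(t)=2\sum_jd_j\sin^2\alpha_j(t),\qquad
\dot\alpha_j=\sqrt{\Lambda_j(\nu_j)}\,\prod_{l\ne j}\frac{\nu_j-I_l}{\nu_j-\nu_l},\qquad\alpha_j(0)=0, \tag{11}$$

with $\nu_j=\lambda_j(\alpha_j)$. The rates $\dot\alpha_j$ are bounded above and below by positive constants, so $u_d$ is defined for all time.

**Lemma 4.** *For $d\in\mathcal D$, the control $u_d$ is the extremal (9) with $\gamma=\gamma(d)$. Neuron $j$ fires its $k$th spike exactly when $\alpha_j=k\pi$. Moreover,*

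$$\sum_j\int_0^{\alpha_j(t)}b_{kj}(\beta)\,d\beta=t,\qquad k=1,\dots,n, \tag{12}$$

$$8\sum_jd_j\cos^2\alpha_j\,\sqrt{\Lambda_j(\nu_j)}\;\dot\alpha_j=u_d^2+\ddot u_d+2\sum_j\gamma_j. \tag{13}$$

*Conversely, an extremal that meets the constraints of (8) has $\gamma=\gamma(d)$ for a unique $d\in\mathcal D$.*

*Proof.* See Appendix C. □

**Theorem 3.** *Under the assumptions of Theorem 2, the equations*

$$\sum_{j=1}^nA_{kj}(d)\,m_j=T,\qquad k=1,\dots,n, \tag{14}$$

*have exactly one solution $d\in\mathcal D$. The minimum-power control is $u_d$, and its cost is*

$$J=8\sum_jm_jd_j\int_0^\pi\cos^2\beta\,\sqrt{\Lambda_j(\lambda_j(\beta))}\,d\beta-2T\sum_j\gamma_j(d). \tag{15}$$

*Proof.* By Lemma 4, the optimal control is some $u_d$ with $\alpha_j(T)=\pi m_j$. Then (12) gives (14). Integrating (13) and using $\dot u_d(0)=\dot u_d(T)=0$ gives (15).

Now let $d\in\mathcal D$ be any solution of (14). By (12),

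$$\sum_j\int_{\pi m_j}^{\alpha_j(T)}b_{kj}\,d\beta=0\qquad\text{for all }k.$$

Let $P$ be a polynomial of degree less than $n$. Expanding $P/\prod_l(\lambda-I_l)$ in partial fractions and combining these identities gives

$$\sum_j\int_{\pi m_j}^{\alpha_j(T)}\frac{P(\lambda_j)\,d\beta}{\sqrt{\Lambda_j(\lambda_j)}\,\prod_{l\ne j}(\lambda_j-I_l)}=0.$$

By placing at most one zero between consecutive intervals, we can give $P$ any prescribed strict signs on $G_1,\dots,G_n$. Choose these signs so that each term with $\alpha_j(T)\ne\pi m_j$ is positive. It follows that there is no such term. Thus $u_d$ is a feasible extremal, and $d$ is unique by Theorem 2 and Lemma 4. □

For $n=1$, (14) is the elliptic integral condition

$$T=m\int_0^\pi\big(I+d+d\sin^2\beta\big)^{-1/2}\,d\beta,$$

which recovers the single-neuron solution of [1], [10]. The next result extends optimality to the terminal states that these controls reach between spikes.

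**Theorem 4.** *For every $d\in\mathcal D$ and every $\tau>0$, the control $u_d$ is the unique input of least energy on $[0,\tau]$ that produces its terminal phases $(\theta_1(\tau),\dots,\theta_n(\tau))\in\mathbb R^n$.*

*Proof.* The sign argument above also shows that $A(d)$ is invertible. Put $f(d)=A(d)^{-1}(1,\dots,1)^{\mathsf T}$. By (12), $\alpha_j(t)=\pi f_jt+O(1)$, so $f_j>0$ is the firing rate of neuron $j$.

Suppose first that $f(d)\in\mathbb Q^n$. Then $m=Tf(d)$ is an integer vector for some $T>\tau$. As in the preceding proof, $u_d$ meets the constraints of (8), so it is optimal on $[0,T]$ and hence on $[0,\tau]$.

Such $d$ are dense in $\mathcal D$. To see this, take the solution of (14) for any one choice of $T$ and $m$. The map $d\mapsto\gamma$ is an immersion, because $e_0,\dots,e_n$ are simple roots of the polynomial obtained by clearing denominators in (10). A direction that leaves all $\alpha_j(T)$ stationary leaves the $m_j$th spike times stationary, and hence all $\theta_j(T)$. By Theorem 2b) that direction is zero, so $\partial_d\alpha(T)$ is invertible. Differentiating (12) and $Af=(1,\dots,1)^{\mathsf T}$ at this point gives

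$$TA\,\partial_df=-\partial_d(Am)=\operatorname{diag}\big(b_{jj}(0)\big)\,\partial_d\alpha(T).$$

The analytic function $\det\partial_df$ is therefore not identically zero on the connected set $\mathcal D$. So $f$ is a local diffeomorphism on a dense open set, which proves density.

Now let $d$ be arbitrary, and suppose that an input $v$ reaches the same phases as $u_d$ with less energy. By Lemma 1, the endpoint map is open at $v$. For a nearby $d'$ with rational rates, some input near $v$ would then reach the phases of $u_{d'}$ with less energy than $u_{d'}$. This is a contradiction.

Finally, if $v$ is another minimizer, then $v$ followed by $u_d$ is optimal on $[0,\tau+1]$. This input satisfies (9) for some $\gamma$ and is therefore analytic. It equals $u_d$ on $[\tau,\tau+1]$, so $v=u_d$. □

### C. Synchronization of a Continuum of Neurons

Consider disjoint bands of currents $B_j=[I_j^-,I_j^+]$, $j=1,\dots,p$, of positive length and in increasing order. Between spikes, the membrane voltage is

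$$V=-\cot(\theta/2)=-\dot\phi/\phi,$$

and it obeys $\dot V=V^2+I+u$. Write $V(I)$ for its value at time $T$. We require each neuron in $B_j$ to fire exactly $m_j$ times, and the band to finish synchronized:

$$\begin{aligned}
\min\quad&\int_0^Tu^2\,dt\\
\text{s.t.}\quad&2\pi m_j<\theta(T,I)<2\pi(m_j+1),\\
&|V(I)-V(I')|\le\varepsilon_j,\qquad I,I'\in B_j,\quad j=1,\dots,p.
\end{aligned} \tag{16}$$

The terminal phases within $B_j$ then differ by at most $2\varepsilon_j$.

**Theorem 5.** *Let $T>0$, let $0\le m_1\le\dots\le m_p$ be integers, and let $\varepsilon_j>0$. Problem (16) has a unique minimizer and no other local minimizer. A feasible input is this minimizer if and only if*

$$u(t)=\sum_{j=1}^p\eta_j\left[\frac{\phi(t,I_j^-)^2}{\phi(T,I_j^-)^2}-\frac{\phi(t,I_j^+)^2}{\phi(T,I_j^+)^2}\right] \tag{17}$$

*for some $\eta_j\ge0$, with $\eta_j=0$ whenever $V(I_j^+)-V(I_j^-)<\varepsilon_j$.*

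*Proof.* With $\mu_0=-\infty$, the spike counts are equivalent to $\mu_{m_j}<I_j^-$ and $\mu_{m_j+1}>I_j^+$. These inequalities define an open convex set $\mathcal O\subset\mathcal X$.

Let $g_k$ be the normalized Dirichlet eigenfunctions. For $I,I'\in B_j$, the Wronskian identities for (2) give

$$V(I)-V(I')=(I-I')\,\frac{\langle\phi(\cdot,I),\phi(\cdot,I')\rangle}{s(I)s(I')},\qquad
\langle\phi(\cdot,I),g_k\rangle=\frac{s(I)\,\dot g_k(T)}{I-\mu_k}.$$

By (F2), $\dot g_k(T)^2=w_k^+$. Parseval's identity therefore yields

$$V(I)-V(I')=(I-I')\sum_k\frac{w_k^+}{(\mu_k-I)(\mu_k-I')}. \tag{18}$$

On $\mathcal O$ each term of the series is positive, and by Lemma 2 it is log-convex. The synchronization constraint for $B_j$ thus reduces to

$$\Delta_j:=V(I_j^+)-V(I_j^-)\le\varepsilon_j,$$

where $\Delta_j$ is smooth and convex on $\mathcal O$. By Theorem 1, (16) is a convex program with a strictly convex cost.

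The program is strictly feasible. By (F1), some input on $[0,T/2]$ produces the required spike counts at time $T/2$, with voltages bounded over the bands. Apply $u=-K^2$ afterwards, and put $k=\sqrt{K^2-I}$. For large $K$ the voltage at time $t\ge T/2$ is

$$-k\tanh\!\big(k(t-T/2)+c\big),\qquad c=O(K^{-1}).$$

No further spike occurs, and $V(I)=-K+O(K^{-1})$ uniformly over the bands.

A minimizing sequence has a weakly convergent subsequence. By (18), each of its members satisfies

$$(I_j^+-I_j^-)\,w_k^+\le\varepsilon_j\,(\mu_k-I_j^+)(\mu_k-I_j^-)$$

for all $j$ and $k$. By (F3) this inequality passes to the limit, where still $w_k^+>0$. No $\mu_k$ can therefore reach the edge of a band. The limit lies in $\mathcal O$, satisfies $\Delta_j\le\varepsilon_j$ by (F3), and is a minimizer. Strict convexity gives uniqueness and excludes other local minimizers.

By strict feasibility, the Karush–Kuhn–Tucker conditions are necessary and sufficient. The computation in Lemma 1 gives $\nabla V(I)=\phi(\cdot,I)^2/s(I)^2$, so these conditions are (17) with the stated restrictions on $\eta_j$. □

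*Remark 3.* For the criterion (16), the envelope design proposed in [1] is exactly optimal. Only the two extreme neurons of each band enter (17), and any feasible solution of these conditions is the global optimum for the whole continuum.

## IV. Conclusion

For uncoupled Theta neurons that start from a common spike, the input energy is strictly convex in spike coordinates. The maximum principle is therefore sufficient for simultaneous spiking of any number of neurons, and the optimal input is given by (11) and (14). The same convexity yields a necessary and sufficient condition for optimal voltage synchronization of a continuum.

These controls remain optimal under any amplitude bound that they satisfy. Active amplitude bounds, coupled neurons, other phase response curves, and fixed terminal phases outside the family of Theorem 4 are not covered here.

## Appendix A: Results from Spectral Theory

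Facts (F1)–(F4) are from [12, Chs. 1–3 and 6], applied to the potential $q=-u\in L^2(0,1)$. Other horizons follow by scaling. Fact (F5) is from [19, Chs. 2 and 3].

**(F1)** The map $u\mapsto(\bar u,a,\kappa)$ is a real-analytic diffeomorphism of $L^2(0,1)$ onto $\mathcal X$.

**(F2)** The zeros $\mu_k$ of $s$ are simple, and

$$s(\lambda)=\prod_{l\ge1}\frac{\mu_l-\lambda}{l^2\pi^2},\qquad\dot\phi(1,\mu_k)=(-1)^ke^{\kappa_k},$$

$$\|\phi(\cdot,\mu_k)\|^2=s'(\mu_k)\,\dot\phi(1,\mu_k),\qquad\nabla\mu_k=-\frac{\phi(\cdot,\mu_k)^2}{\|\phi(\cdot,\mu_k)\|^2}.$$

**(F3)** Along a weakly convergent sequence of inputs, each $\mu_k$ converges to its value at the limit. So do $\phi(1,\cdot)$ and $\dot\phi(1,\cdot)$, locally uniformly on $\mathbb C$.

**(F4)** Let $z=\sqrt\lambda$ and $|z|\to\infty$. Both $\chi(1,\lambda)$ and $\dot\phi(1,\lambda)$ equal $\cos z+O(|z|^{-1}e^{|\operatorname{Im}z|})$, and $s(\lambda)=z^{-1}\sin z+O(|z|^{-2}e^{|\operatorname{Im}z|})$.

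**(F5)** For continuous $u$, the zeros of $\dot\chi(T,\cdot)$ are the Neumann eigenvalues $\sigma_0<\sigma_1<\cdots$, and they are simple. They satisfy $\sigma_0<\mu_1$ and $\max(\mu_k,\sigma_k)<\min(\mu_{k+1},\sigma_{k+1})$ for $k\ge1$.

## Appendix B: Asymptotics of the Discriminant

We prove (7) for $q=-u\in L^2(0,1)$ with mean zero. For $0<t_1<\dots<t_j<1$, let $\tau_1,\dots,\tau_j$ be the gaps between consecutive points on the circle $\mathbb R/\mathbb Z$. Taking the trace of the Picard series for the fundamental matrix of (2) gives

$$D(-y^2)-D_0(-y^2)=\sum_{j\ge1}\int_{t_1<\dots<t_j}\prod_{l=1}^jq(t_l)\,\frac{\sinh y\tau_l}{y}\,dt
=e^y\sum_{j\ge1}\frac{Q_j(y)}{(2y)^j},$$

where

$$Q_j(y)=\int_{t_1<\dots<t_j}\prod_{l=1}^jq(t_l)\big(1-e^{-2y\tau_l}\big)\,dt.$$

Since $q$ has mean zero, $Q_1=0$. By dominated convergence, $Q_3\to\frac16(\int q)^3=0$. The bound $|Q_j|\le\|q\|_{L^1}^j/j!$ shows that the terms with $j\ge4$ contribute $O(e^yy^{-4})$.

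For $j=2$ and $\tau=t_2-t_1$, the exponential factors multiply to

$$1+e^{-2y}-e^{-2y\tau}-e^{-2y(1-\tau)}.$$

The first two terms integrate to zero, so

$$Q_2(y)=-\int_0^1C(\tau)e^{-2y\tau}\,d\tau,\qquad C(\tau)=\int_0^1q(t)\,q(t+\tau)\,dt,$$

with $q$ extended periodically. The function $C$ is continuous and $C(0)=E$. Hence $Q_2=-(E+o(1))/(2y)$, and (7) follows.

## Appendix C: Integration of the Extremal Equations

*1) A first integral.* For any solution of (9), put

$$\Lambda(\lambda)=\lambda-\frac12\sum_i\frac{\gamma_i}{\lambda-I_i},\qquad R(t,\lambda)=1-\frac12\sum_i\frac{\gamma_i\phi_i(t)^2}{\lambda-I_i}.$$

The operator $M=\partial_t^3+4(\lambda+u)\partial_t+2\dot u$ annihilates products of solutions of (2). Also $M1=2\dot u$ and $M\phi_i^2=4(\lambda-I_i)\,\partial_t\phi_i^2$, so $MR=0$. At $t=0$ we have $u=0$, $R=1$, $\dot R=0$, and $\ddot R=2(\Lambda-\lambda)$. It follows that

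$$R=\chi^2+\Lambda\phi^2,\qquad 2R\ddot R-\dot R^2+4(\lambda+u)R^2=4\Lambda. \tag{19}$$

Indeed, the two sides of the first identity lie in the kernel of $M$ and have the same initial data. The left side of the second has derivative $2R\,MR=0$.

*2) The control $u_d$ is an extremal.* Let $d\in\mathcal D$ have no zero entry, and take $\gamma=\gamma(d)$. The real monic polynomial $R\prod_l(\lambda-I_l)$ has roots $I_1,\dots,I_n$ at $t=0$. By (19), a real root $\nu$ other than the $I_l$ satisfies $4\Lambda(\nu)=-\dot R(t,\nu)^2\le0$. By (10), every real root thus lies in $(-\infty,e_0]\cup G_1\cup\dots\cup G_n$.

Simple real roots remain real under small real perturbations. By continuity, there is therefore exactly one root $\nu_j(t)$ in each $G_j$ for as long as the solution exists, and it is analytic in $t$. Expanding

$$R=\prod_j\frac{\lambda-\nu_j}{\lambda-I_j}$$

at infinity gives $u=2\sum_j(\nu_j-I_j)$. In particular $u$ is bounded, so the solution is global.

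We have $\nu_j=I_j$ exactly when $\phi_j=0$, which happens at isolated times. At other times, differentiating $R(t,\nu_j)=0$ and using (19) gives

$$\dot\nu_j^2=4(\nu_j-I_j)(e_j-\nu_j)\,\Lambda_j(\nu_j)\prod_{l\ne j}\Big(\frac{\nu_j-I_l}{\nu_j-\nu_l}\Big)^2.$$

Define $\alpha_j$ by integrating the rate in (11) along these roots. As a function of $\alpha_j$, the quantity $Y=\nu_j-I_j$ is analytic and nonconstant, with $Y(0)=0$ and $Y'^2=4Y(d_j-Y)$. Hence $Y''=2d_j-4Y$ and $Y=d_j\sin^2\alpha_j$. This proves (11) and the statement about spikes.

The rational function $1/((\lambda-I_k)R)$ has poles only at the $\nu_j$. Its residues there are $b_{kj}(\alpha_j)\dot\alpha_j$, and they sum to $1$. This proves (12).

The function $\Lambda/R$ also has poles only at the $\nu_j$, with residues $-d_j\cos^2\alpha_j\sqrt{\Lambda_j(\nu_j)}\,\dot\alpha_j$. Expansion at infinity shows that their sum is

$$\tfrac12u_1+\tfrac14u^2-\tfrac12\sum_j\gamma_j,\qquad u_1=\sum_i\gamma_iI_i\phi_i^2.$$

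The coefficient of $1/\lambda$ in the second identity of (19) gives $4u_1=2\sum_j\gamma_j-3u^2-\ddot u$. Substitution proves (13).

The solution of (11), the times at which $\alpha_j=k\pi$, and the solutions of (1) and (2) driven by $u_d$ depend continuously on $d$. All these conclusions therefore extend to every $d\in\mathcal D$.

*3) Every feasible extremal arises in this way.* If $\phi_i(T)=0$ for all $i$, then $R(T,\lambda)=1$ and $\dot R(T,\lambda)=0$. At time $T$, (19) and the Wronskian identity give

$$\chi^2+\Lambda\phi^2=1,\qquad\chi\dot\chi+\Lambda\phi\dot\phi=0,\qquad\chi\dot\phi-\dot\chi\phi=1.$$

Multiplying the first relation by $\dot\chi$ and using the other two yields

$$\dot\chi(T,\lambda)=-\Lambda(\lambda)\,s(\lambda).$$

The poles of $\Lambda$ are the $I_i=\mu_{m_i}$ with $\gamma_i\ne0$. Every other $\mu_k$ is thus a Neumann eigenvalue, and it equals $\sigma_k$ by (F5). Since $\Lambda$ is rational and $\Lambda\sim\lambda$ at infinity,

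$$\Lambda(\lambda)=(\lambda-\sigma_0)\prod_i\frac{\lambda-\sigma_{m_i}}{\lambda-I_i}.$$

Put $d_i=\sigma_{m_i}-I_i$. The constant term of $\Lambda$ at infinity vanishes, so $\sigma_0=-\sum_id_i$. By (F5), $d\in\mathcal D$. This $d$ is unique because $e_0<e_1<\dots<e_n$ are the ordered roots of $\Lambda\prod_l(\lambda-I_l)$. This completes the proof of Lemma 4.
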